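# Rerunning JAW: A Short Proof of Jackknife+ Coverage Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Prinster, Liu and Saria (2022): **JAW**, the jackknife+ with likelihood-ratio weights, covers the test label with probability at least $1-2\alpha$ under covariate shift. The proof runs JAW $n+1$ times on one unshifted sample, with each point serving once as the test point. A pair count bounds the total weight of the runs that miss, and the expectation of this bound is the theorem. The argument needs no weighted exchangeability, no conditioning, and no permutation property of a residual matrix. It also shows that the usual symmetry assumption on the fitting algorithm is unnecessary.

## 1 Introduction

**Predictive intervals under data shift** The jackknife+ (Barber et al., 2021) builds a predictive interval around any regression method without splitting the sample. Its guarantee can fail when the test covariates are distributed differently from the training covariates. Prinster et al. (2022) introduced JAW to correct for such a shift by weighting each point with its likelihood ratio.

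**Coverage** Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, with $Z_1,\dots,Z_n$ the training data and $Z_{n+1}$ the test point. Theorem 1 of Prinster et al. says that the JAW interval at level $\alpha$ contains $Y_{n+1}$ with probability at least $1-2\alpha$. The probability is over all $n+1$ points, and the bound holds for every sample size.

**Exchangeability** Existing arguments compare the test point with the training points through an auxiliary set of "strange" points. The comparison uses the symmetry of the fitting algorithm and the weighted exchangeability of the data. We instead apply JAW itself to each way of holding out one point from an i.i.d. sample. All these runs have the same distribution by construction, so neither tool is needed (Table 1).

*Table 1: Ingredients of each proof (✓ means used; details in Section 2.3).*

| Proof | Pair count | Auxiliary strange set | Permuting a matrix, using a symmetric algorithm | Weighted exchangeability |
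|---|:-:|:-:|:-:|:-:|
| Prinster et al. (2022) | ✓ | ✓ | ✓ | ✓ |
| Shortest earlier route we know | ✓ | ✓ | ✓ | ✓ |
| Section 3.1 | ✓ | – | – | – |

**Contributions**

1. We prove the JAW guarantee in three short steps, without invoking any earlier result. Ties, zero weights and unbounded weights are all allowed.
2. The same proof covers algorithms that depend on the order of their input, with no change to the method. We have not seen this stated before, even for the unweighted jackknife+.

## 2 Background and related work

### 2.1 Covariate shift

Write $P=P_X\times P_{Y|X}$ and $\tilde P=\tilde P_X\times P_{Y|X}$. The covariate shift model is

$$
(Z_1,\dots,Z_n,Z_{n+1})\sim P^n\times\tilde P. \tag{1}
$$

When $\tilde P_X$ is absolutely continuous with respect to $P_X$, fix a finite, nonnegative version $w$ of $d\tilde P_X/dP_X$. The law in (1) then has density $w(x_{n+1})$ with respect to $P^{n+1}$, and $\int w\,dP_X=1$.

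### 2.2 Conformal prediction under covariate shift and importance sampling

Tibshirani et al. (2019) extend conformal prediction to (1) using the normalized weights

$$
p_j=\frac{w(X_j)}{\sum_{k=1}^{n+1}w(X_k)},\qquad j=1,\dots,n+1. \tag{2}
$$

Their weighted exchangeability argument shows that, given the unordered sample, the test point is distributed over the sample with these weights. Barber and Tibshirani (2025) develop this conditioning into a general framework.

Earlier, Harrison (2012) proved the validity of importance-sampling p-values with the same weights, for statistics that depend symmetrically on the pooled sample. The device in our Step 3, changing measure to an i.i.d. sample and averaging over the index, comes from that setting.

### 2.3 Jackknife+ and its coverage proofs

Barber et al. (2021) prove the unweighted guarantee by combining leave-two-out fits with a tournament count that goes back to Landau (1953). Prinster et al. (2022) adapt this plan to JAW, and Prinster et al. (2023) extend the result to feedback covariate shift. Barber et al. (2023, Appendix E.4) treat a jackknife+ with fixed weights. As we recall it, they obtain the weighted count by squaring the total weight, and credit that argument to Lei and Candès.

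The shortest earlier route to the JAW theorem that we know takes the best version of each step:

- **(a)** Form the matrix $R_{ij}=|Y_i-\tilde\mu_{-(i,j)}(X_i)|$, where $\tilde\mu_{-(i,j)}$ is fitted without points $i$ and $j$. Call $i$ strange if $\sum_{j\ne i}p_j\mathbf 1\{R_{ij}>R_{ji}\}\ge1-\alpha$.
- **(b)** Count pairs to bound the weight of the strange points by $2\alpha$.
- **(c)** Use the symmetry of the algorithm to check that permuting the data permutes the matrix and the strange set accordingly.
- **(d)** Derive the conditional law of the test point given the unordered sample. With (b) and (c), conclude that it is strange with probability at most $2\alpha$.
- **(e)** Show that a test point missed by the interval is strange.

We keep the count (b) and the quantile observation behind (e), and claim neither as new. We apply them directly to the misses of JAW, and replace (c) and (d) by a single use of the density $w$. Harrison's device alone would replace (d). Rerunning the method with the order of the data preserved is what removes (c). Appendix A gives two examples that sharpen this comparison.

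Recent treatments of the unweighted guarantee still assume symmetry, including the tournament correction of Bhattacharyya et al. (2026) and the p\*-value analysis of Gasparin (2026). Barber et al. (2023) accommodate nonsymmetric algorithms by adding a random swap to the method. Cheng et al. (2026) handle sequential training with a different method, rolling conformal prediction.

## 3 Proposed approach and theoretical results

### 3.1 JAW: Coverage by rerunning

Let $\mathcal A$ map an ordered list of data points to a regression function, with predictions jointly measurable in the list and the covariate. For $j\le n$, set

$$
\widehat\mu_{-j}=\mathcal A(Z_1,\dots,Z_{j-1},Z_{j+1},\dots,Z_n),\qquad R_j^{LOO}=|Y_j-\widehat\mu_{-j}(X_j)|.
$$

Each training point contributes an interval

$$
[a_j,b_j]=\big[\widehat\mu_{-j}(X_{n+1})-R_j^{LOO},\ \widehat\mu_{-j}(X_{n+1})+R_j^{LOO}\big], \tag{3}
$$

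and the test point contributes $[a_{n+1},b_{n+1}]=[-\infty,\infty]$. For $\alpha\in(0,1)$, the JAW interval is

$$
\widehat C^{\rm JAW}_{n,\alpha}(X_{n+1})=[q^-,q^+],
$$

where $q^-$ is an $\alpha$-quantile of $\sum_{j=1}^{n+1}p_j\delta_{a_j}$ and $q^+$ is a $(1-\alpha)$-quantile of $\sum_{j=1}^{n+1}p_j\delta_{b_j}$. Under any convention for non-unique quantiles, the definition of a quantile gives

$$
\sum_{j:\,a_j<q^-}p_j\le\alpha,\qquad \sum_{j:\,b_j>q^+}p_j\le\alpha. \tag{4}
$$

If every $w(X_j)$ is zero, take the interval to be $\mathbb R$. This case has probability zero under (1).

**Theorem 1.** *Suppose the data follow (1), with $\tilde P_X$ absolutely continuous with respect to $P_X$. Then, for every algorithm $\mathcal A$,*

$$
\mathbb P\big\{Y_{n+1}\in\widehat C^{\rm JAW}_{n,\alpha}(X_{n+1})\big\}\ge1-2\alpha.
$$

**Remark 1.** For symmetric $\mathcal A$, this is exactly Theorem 1 of Prinster et al. (2022). Here $\mathcal A$ may also use the order of its input, as one pass of online gradient descent does. It receives only the shortened list and is not told which position was deleted.

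**Proof.**

*Setup.* Draw $Z_1,\dots,Z_{n+1}$ i.i.d. from $P$, and write $\mathbb E_0$ for expectation under this unshifted law. Let *run $i$* be JAW with weight function $w$, test point $Z_i$, and the other $n$ points, in their original order, as training data. Let $M$ be the set of $i$ for which run $i$ misses $Y_i$, and put

$$
w_i=w(X_i),\qquad W=\sum_{i=1}^{n+1}w_i,\qquad m=\sum_{i\in M}w_i.
$$

Write $I_{ij}$ for the interval that $Z_j$ contributes in run $i$. It carries weight $w_j/W$, and $I_{ii}$ is the whole line.

*Step 1: A missed label lies in intervals of small total weight.* If $Y_i$ is below the endpoint $q^-$ of run $i$, then every $I_{ij}$ containing $Y_i$ starts below $q^-$. If $Y_i$ is above $q^+$, then every such interval ends above $q^+$. In either case (4) gives

$$
\sum_{j=1}^{n+1}w_j\mathbf 1\{Y_i\in I_{ij}\}\le\alpha W\qquad\text{for all } i\in M. \tag{5}
$$

*Step 2: The runs that miss have small total weight.* For $i\ne j$, deleting $Z_i$ and then $Z_j$ leaves the same ordered list as deleting $Z_j$ and then $Z_i$. So $I_{ij}$ and $I_{ji}$ are built from the same fitted model $\mu$. By (3),

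$$
Y_i\in I_{ij}\iff |Y_i-\mu(X_i)|\le|Y_j-\mu(X_j)|,
$$

and $Y_j\in I_{ji}$ is equivalent to the reverse inequality. Hence $1\le\mathbf 1\{Y_i\in I_{ij}\}+\mathbf 1\{Y_j\in I_{ji}\}$, which also holds for $i=j$. Multiply by $w_iw_j$, sum over $i,j\in M$, and apply (5):

$$
m^2\le2\sum_{i\in M}w_i\sum_{j\in M}w_j\mathbf 1\{Y_i\in I_{ij}\}\le2\alpha Wm.
$$

Thus $m\le2\alpha W$, trivially so when $m=0$.

*Step 3: Take expectations.* The training list and test point of run $i$ have joint law $P^n\times P$. Weighting this law by $w_i$ gives the law (1). So for every $i$, the miscoverage probability under (1) equals $\mathbb E_0[w_i\mathbf 1\{i\in M\}]$. Summing over $i$ and using $\mathbb E_0[w_i]=1$,

$$
(n+1)\,\mathbb P\big\{Y_{n+1}\notin\widehat C^{\rm JAW}_{n,\alpha}(X_{n+1})\big\}=\mathbb E_0[m]\le2\alpha\,\mathbb E_0[W]=2\alpha(n+1).\qquad\blacksquare
$$

### 3.2 Dependent data and randomized algorithms

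The same three steps give two extensions, proved in Appendix B.

**Corollary 1.** *The bound in Theorem 1 holds whenever the law of $(Z_1,\dots,Z_{n+1})$ has density $w(x_{n+1})$ with respect to an exchangeable law. In particular, for exchangeable data the ordinary jackknife+ has coverage at least $1-2\alpha$, whether or not $\mathcal A$ is symmetric.*

**Corollary 2.** *Suppose $\mathcal A$ also takes a random seed, and the fit $\widehat\mu_{-j}$ uses seed $U_j$. If the seeds are independent of the data, and are either i.i.d. or all equal, then Theorem 1 and Corollary 1 still hold.*

## 4 Conclusion

The JAW guarantee is the expectation of one deterministic inequality: when each point is held out in turn, the missed points carry at most a fraction $2\alpha$ of the total weight. Working with the misses themselves removes two steps of the usual proof, along with its symmetry hypothesis. Like the original theorem, ours concerns marginal coverage and assumes that the likelihood ratio is known. The factor $2$ cannot be removed even without shift (Barber et al., 2021, Theorem 2).

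## A Supplementary background details

Neither example below is needed for the proof of Theorem 1.

### A.1 Comparison to Prinster et al. (2022)

In the version of their paper that we worked from, Step 2 of Appendix C.1 asserts that under (1) each training point is as likely to be strange as the test point. This would be a shortcut past (d), but it is false in general.

Take $n=4$, $\alpha=1/3$ and $Y=X\in\{0,1\}$, with $P_X\{1\}=1/2$ and $\tilde P_X\{1\}=2/3$. Let $\mathcal A$ always return the zero function. Then $R_{ij}=X_i$ and $w(1)=2w(0)$. If $k$ of the five covariates equal $1$, the zeros have normalized weight $(5-k)/(5+k)$, which is at least $2/3$ exactly when $k\le1$. So $i$ is strange exactly when $X_i$ is the only covariate equal to $1$. Therefore

$$
\mathbb P\{5\text{ is strange}\}=\frac1{16}\cdot\frac23=\frac1{24},\qquad \mathbb P\{1\text{ is strange}\}=\frac1{16}\cdot\frac13=\frac1{48}.
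$$

The theorem itself is unaffected. The quantity that does not depend on $i$ is a weighted expectation under the unshifted law, as in our Step 3.

### A.2 Comparison to Barber et al. (2021)

The tournament proof of Barber et al. (2021), also presented by Angelopoulos et al. (2024), relies on the law of the leave-two-out comparisons being invariant under relabeling of the points. For a symmetric algorithm, this follows from the same invariance of $(R_{ij})$. For an order-dependent algorithm, $(R_{ij})$ need not be invariant, even with i.i.d. data.

Take $n=3$, let the labels be independent fair bits, and let $\mathcal A$ predict the first label in its list. Then $R_{42}=R_{43}=|Y_4-Y_1|$ always, while $R_{41}=|Y_4-Y_2|$ equals $R_{43}$ only with probability $1/2$. Exchanging the indices $1$ and $2$ therefore changes the law of the matrix. Theorem 1 still applies.

## B Proofs for theoretical results

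### B.1 Proof of Corollary 1

Let $P_0$ be the exchangeable law, and draw the sample in the setup from $P_0$. Steps 1 and 2 are deterministic, so they are unchanged. The input of run $i$ is a fixed rearrangement of the sample and thus has law $P_0$. Weighting it by $w_i$ gives the assumed law of the data, and in particular $\mathbb E_0[w_i]=1$. Step 3 now applies as written. The case $w\equiv1$ is the jackknife+. $\blacksquare$

### B.2 Proof of Corollary 2

In the setup, give each unordered pair $\{i,j\}$ of distinct indices a seed $U_{\{i,j\}}$ with the law of $U_1$. Draw these seeds independently of the data, and make them i.i.d. or all equal as in the hypothesis. In run $i$, use $U_{\{i,j\}}$ for the fit that omits $Z_j$.

The intervals $I_{ij}$ and $I_{ji}$ still come from one model, so Steps 1 and 2 hold. The $n$ seeds of each run have the law of $(U_1,\dots,U_n)$ and are independent of the data, so Step 3 holds too. $\blacksquare$
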